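# How Well Can a Reversible Markov Chain Be Tuned? Spectral Gaps, Mixing Times and Scan Probabilities

Claude

*Autonomous unpublished manuscript*

*Abstract.* We consider two design problems: choosing symmetric transition probabilities on a graph with $n$ vertices, and choosing the scan probabilities of a random scan Gibbs sampler for the empirical distribution of $n$ listed vectors. In both, the aim is to minimize the mixing time from the worst starting state. Assuming $\mathrm{P}\ne\mathrm{NP}$, we determine up to constants how close to the optimum a polynomial time algorithm can be guaranteed to come. The factor is $\log n$ for total variation, $\log n/\log\log n$ for relative entropy and $\log\log n$ for chi-square distance. For total variation, this says that no efficient method improves on the order of the guarantee obtained by maximizing the spectral gap. For chi-square distance, maximizing the gap can lose a factor of order $\log n$, and a different convex criterion does much better.

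## 1. TUNING BY THE SPECTRAL GAP

Take two disjoint complete graphs on $m$ vertices each, with $m$ large. Add a vertex $v$ joined to all $2m$ vertices, and a vertex $u$ joined only to $v$. Put $n=2m+2$. We want a symmetric Markov chain $K$ on this graph that converges quickly to the uniform distribution.

Write $\epsilon=K(u,v)$. The test function equal to $\pm1$ on the two cliques and to $0$ at $u,v$ shows that the spectral gap is at most $b=(1-\epsilon)/(2m)$. Let $K_\epsilon$ put probability $1/(2m)$ on the edges inside the cliques and $b$ on the edges from $v$ to the cliques. The nonzero eigenvalues of $I-K_\epsilon$ are $b$ (once, with the test function as eigenfunction), $\frac12+b$, and the two roots of

$$z^2-(1+\epsilon+b)z+\epsilon(1-\epsilon+2b).$$

For $\epsilon=1/m$ the roots are asymptotic to $1/m$ and $1$, so the gap equals $b$. Hence every chain that maximizes the gap has $\epsilon\le1/m$. Started at $u$, its chi-square distance after $\ell$ steps is at least $n(1-1/m)^{2\ell}-1$, so it needs order $n\log n$ steps. The chain $K_{1/2}$ has a smaller gap, but its chi-square distance from any start is at most $2e^{-\ell/(2m)}+n(0.9)^{2\ell}$. Order $n$ steps suffice.

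Diaconis, Khare and Saloff-Coste [5] close their rejoinder by asking why one should tune a sampler to its spectral gap, when the quantity of interest is the number of steps needed to converge. The example supports their doubt. We ask what can be achieved by aiming at the number of steps directly. There are two standard settings.

*The graph problem* (Boyd, Diaconis and Xiao [3]). The input is a connected graph on a set $\mathcal X$ of $n$ vertices, and $\pi$ is uniform. A chain is *admissible* if its transition matrix is symmetric and it moves only along edges. Holding is allowed.

*The scan problem* (compare Levine and Casella [18]). The input is a list of $n$ vectors with $d$ coordinates, with repetitions allowed. Here $\pi$ is their empirical distribution. Its support $\mathcal X$ is assumed connected under changes of one coordinate. Let $P_i$ resample coordinate $i$ from its conditional distribution given the others. The *admissible* chains are $\sum_i\alpha_iP_i$, with $\alpha$ a probability vector.

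In both cases $\pi=\nu/n$ for positive integers $\nu(x)$, and admissible chains are reversible. For a probability with density $g$ with respect to $\pi$, the total variation, entropy and chi-square distances are

$$\pi((g-1)_+),\qquad \pi(g\log g),\qquad \pi(g^2)-1 .$$

Each is convex, is at most $n$, and does not increase as the chain runs. Let $\tau_{\rm TV}(K)$, $\tau_{\rm ent}(K)$, $\tau_\chi(K)$ be the least $\ell\ge1$ for which the distance after $\ell$ steps is at most $\frac14$, $\frac18$, $\frac18$, respectively, from every starting state. The inequalities of Pinsker and Jensen give $\tau_{\rm TV}\le\tau_{\rm ent}\le\tau_\chi$.

Fix one of the two problems and one of the three distances. Write $\tau$ for the mixing time and $\tau^*$ for its minimum over admissible chains. For $n\ge16$, define $F(n)$, together with a sequence $r_1,r_2,\dots$ used in the proofs, by the following table.

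| Distance | $F(n)$ | $r_k$ |
|---|---|---|
| total variation | $\log n$ | $1$ |
| entropy | $\log n/\log\log n$ | $1+\lfloor\log_2k\rfloor$ |
| chi-square | $\log\log n$ | $k$ |

THEOREM 1. *There are an absolute constant $C$ and a deterministic polynomial time algorithm that returns an admissible chain $K$ with*

$$\tau(K)\le\tau_\chi(K)\le C\,F(n)\,\tau^*.$$

THEOREM 2. *There is an absolute constant $c>0$ such that, given an instance with $n$ large and an integer $t\le n^2$, it is NP-hard to distinguish between the following cases:*

(i) *$\tau^*\le t$;*

(ii) *every admissible chain has $\tau_{\rm TV}>c\,F(n)\,t$.*

*For the scan problem, (ii) may be strengthened to cover every Markov chain on $\mathcal X$, reversible or not, that preserves $\pi$ and changes at most one coordinate per step.*

REMARK. The total variation distance of a given chain after polynomially many steps can be computed by multiplying matrices. So Theorem 2 shows that, unless $\mathrm P=\mathrm{NP}$, the factor $CF(n)$ in Theorem 1 cannot be replaced by $cF(n)$.

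The total variation case of Theorem 1 is classical, since maximizing the spectral gap achieves it. Theorem 2 thus answers the question in [5] for these two problems: in total variation, the gap is as good as any tractable criterion, in the worst case and up to a constant. In chi-square distance it is not, by Theorem 1 and the example.

The literature on fastest mixing uses the gap as a proxy. Maximizing it is a semidefinite program [3], and Roch [20] and Olesker-Taylor and Zanetti [19] bound the optimal gap geometrically. We know of no earlier hardness result for the two problems above, and of no earlier guarantee better than $\log n$. Bhatnagar, Bogdanov and Mossel [2] show that it is hard to estimate the mixing time of a succinctly described chain. In our setting each chain is easy to evaluate, and the difficulty lies in choosing one.

The closest earlier work concerns sensitivity. Following Ding and Peres [7], Hermon and Peres [13] showed that a bounded change of edge weights can multiply $\tau_{\rm TV}$ by order $\log n$. Hermon [12], building on Kozma [16], obtained the factor $\log\log n$ for $\tau_\chi$. From these papers we borrow the idea of a sequence of slow regions with shortcuts to one large set. They compare two particular weightings, whereas Theorem 2 requires a bound for all weightings at once. That it can be hard to decide which edges to close is familiar from Roughgarden's work [21] on Braess's paradox.

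## 2. A CONVEX CRITERION FOR EACH DISTANCE

Put $\Lambda_L=\sum_{k=1}^L1/r_k$ and $\Lambda_0=0$. In all three cases,

$$1\le r_k\le k,\qquad r_k\le r_{k+j}\le(j+1)r_k, \tag{1}$$

and $\Lambda_L$ has order $F(n)$ when $L$ has order $\log n$.

Norms and inner products in this section refer to $\pi$. For $f\ne0$ with $\pi(f)=0$, define $k(f)$ by

$$2^{k(f)-1}\le\|f\|_2/\|f\|_1<2^{k(f)}.$$

Then $1\le k(f)\le1+\frac12\log_2n$.

LEMMA 1. *If $K$ is reversible and $\tau(K)\le T$ for an integer $T$, then every $f\ne 0$ of mean zero satisfies*

$$\|Kf\|_2\le2^{-r_{k(f)}/(4T)}\|f\|_2 .$$

REMARK. The passage from a bound at time $T$ to a one-step inequality follows Coulhon [4]. Lemmas 1 and 2 together are a version of the spectral profile method of Goel, Montenegro and Tetali [10]. For a fixed chain in chi-square distance, the precision $\log\log n$ of such bounds is known [6, 16]. Hermon and Peres [14] give related hitting time characterizations for chi-square distance and entropy. The point here is that the criterion is convex in $K$ and need only be checked on polynomially many functions.

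PROOF OF LEMMA 1. Write $k=k(f)$ and take $\|f\|_2=1$, so that $\|f\|_1\le2^{1-k}$. The spectral theorem and Jensen's inequality give $\|Kf\|_2^T\le\|K^Tf\|_2$. It therefore suffices to prove $\|K^Tf\|_2\le2^{-r_k/4}$. Let $g(x,y)=K^T(x,y)/\pi(y)$, which is symmetric.

In all three cases $\tau_{\rm TV}(K)\le T$. The self-adjoint matrix $K^T(x,y)-\pi(y)$ then has absolute row sums at most $\frac12$. Hence $\|K^Tf\|_2\le\frac12$, which settles total variation.

For chi-square distance,

$$\|K^Tf\|_2\le\|f\|_1\max_y\|g(\cdot,y)-1\|_2\le2^{-k}.$$

For entropy, $\sum_y\pi(y)g(x,y)\log_+g(x,y)\le\frac18+\frac1e<\frac12$. Split the kernel according to whether $g>2^k$. The large part is self-adjoint with row sums at most $1/(2k\log2)$, so it has norm at most $1/k$. The columns of the small part have $L^2$ norm at most $2^{k/2}$. Thus

$$\|K^Tf\|_2\le\frac1k+2^{k/2}\,2^{1-k}\le\frac4k .$$

Combining this with the bound $\frac12$ gives $\|K^Tf\|_2^4\le(\frac12)^3\frac4k=\frac1{2k}\le2^{-r_k}$. $\square$

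Say that $K$ *passes the test at $f$* if $f=0$ or

$$\|Kf\|_2\le2^{-r_{k(f)}/(8T)}\|f\|_2. \tag{2}$$

Put $J=\lceil\log_2n\rceil$, $\ell_0=\lceil32T\Lambda_J\rceil$ and $f_{x,\ell}=K^\ell(x,\cdot)/\pi-1$.

LEMMA 2. *If $K$ is reversible and passes the test at $f_{x,\ell}$ for all $x$ and all $\ell<\ell_0$, then $\tau_\chi(K)\le\ell_0$.*

PROOF. Fix $x$. We may assume $f_{x,\ell_0}\neq0$. Let $z_\ell=\log_2\|f_{x,\ell}\|_2$ and $r(z)=r_{\max(1,\lfloor z\rfloor)}$. Since $\|f_{x,\ell}\|_1\le2$, we have $k(f_{x,\ell})\ge\max(1,\lfloor z_\ell\rfloor)$. Reversibility gives $Kf_{x,\ell}=f_{x,\ell+1}$, so

$$z_{\ell+1}\le z_\ell-r(z_\ell)/(8T).$$

Let $\Psi(z)=\int_{-2}^zdy/r(y)$. As $r$ is nondecreasing, $\Psi(z_\ell)$ drops by at least $1/(8T)$ at each step. Also $\Psi(z_0)\le\Psi(J)\le4\Lambda_J$. Therefore $z_{\ell_0}\le-2$, and the chi-square distance is at most $\frac1{16}$. $\square$

PROOF OF THEOREM 1. Write the admissible chains as $K_w$, $w\in\mathcal P$. Here $w$ lists the $q$ edge probabilities, or the first $q=d-1$ scan probabilities (the case $d=1$ is trivial). The polytope $\mathcal P$ satisfies $[0,1/q]^q\subset\mathcal P\subset[0,1]^q$. The map $w\mapsto K_w$ is affine, and $\|K_w-K_{w'}\|_{2\to2}\le2\sum_i|w_i-w'_i|$.

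Fix $T$. Let $\mathcal C_T$ be the closed convex set of $w\in\mathcal P$ for which $K_w$ passes the test at every mean zero function.

First, $\mathcal C_T$ is not too small when $T\ge\tau^*$. Let $w^*$ be optimal. The factor $\gamma$ on the right side of (2) satisfies $\gamma\ge1/(2n)$ and $1-\gamma\ge1/(16T)$, so $\gamma-\gamma^2\ge1/(32nT)$. By Lemma 1, $K_{w^*}$ satisfies (2) with $\gamma^2$ in place of $\gamma$. It follows that

$$\mathcal C_T\supset(1-\eta)w^*+\eta\mathcal P,\qquad\eta=\frac1{64qnT}.$$

Thus $\mathcal C_T$ has volume at least $(\eta/q)^q$.

Next, consider the following procedure for a rational point $w$. If $w\notin\mathcal P$, return a violated constraint. Otherwise carry out the tests of Lemma 2. This can be done in rational arithmetic after raising (2) to the power $8T$. If all tests pass, accept $w$. If the test fails at $f$, then every $w'\in\mathcal C_T$ satisfies

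$$\langle K_{w'}f,K_wf\rangle\le\|K_{w'}f\|_2\|K_wf\|_2<\|K_wf\|_2^2 .$$

This is a rational linear inequality in $w'$ that separates $w$ from $\mathcal C_T$. If its linear part vanishes, then $\mathcal C_T$ is empty and we abandon this $T$.

Run the central-cut ellipsoid method [11, Theorem 3.2.1] with this procedure, stopping if a point is accepted. If all queries are answered by separating inequalities, the method encloses $\mathcal C_T$ in an ellipsoid of any prescribed volume $\varepsilon$, in time polynomial in $q$, $\log(1/\varepsilon)$ and the cost of the procedure. Take $\varepsilon=\frac12(\eta/q)^q$. For $T\ge\tau^*$ no such ellipsoid exists, so a point is accepted.

Try $T=1,2,4,\dots$. We stop at some $T<2\tau^*$, and Lemma 2 gives $\tau_\chi(K_w)\le\lceil64\tau^*\Lambda_J\rceil$.

Finally, $\tau^*$ is polynomially bounded. Indeed, the chain with all edge probabilities $1/(2n)$, or the uniform scan, has nonnegative spectrum and inverse polynomial flow across each edge of a connected graph. It therefore has an inverse polynomial gap. So the total running time is polynomial. $\square$

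## 3. A NETWORK BUILT FROM A FORMULA

### 3.1 Records

We use two published results.

1. (Feige [8, Proposition 2.1.2].) Consider Boolean formulas in conjunctive normal form in which each clause has three literals on distinct variables and each variable occurs in at most five clauses. For some absolute $\epsilon_0>0$, it is NP-hard to distinguish satisfiable formulas from those for which every assignment violates at least a fraction $\epsilon_0$ of the clauses. Call these formulas *good* and *bad*.
2. (Margulis, Gabber and Galil; see [15, Theorem 8.2].) For each perfect square $M$ there is an explicit 8-regular multigraph on $M$ vertices whose normalized adjacency matrix has second eigenvalue at most $\lambda=5\sqrt2/8<1$.

By taking disjoint copies and adding clauses on new variables, we may assume that the number $M$ of clauses is a large perfect square. This divides $\epsilon_0$ by at most four. Identify the clauses with the vertices of the multigraph.

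There are $W_j=8^{j-1}M$ walks with $j$ positions. A *record of length $j$* is such a walk together with a choice, at each position, of one of the seven satisfying assignments to the variables of that clause. Let $x,y$ be records of the same length, possibly equal. Call $\{x,y\}$ a *conflict* if some variable is set to true at a position of one and to false at a position of the other. This is the construction of Feige et al. [9], amplified by walks as in Alon et al. [1].

LEMMA 3. *There are at most $2j^2\,392^jW_j$ conflicts among records of length $j$. If the formula is bad, every set $U$ of records of length $j$ satisfies*

$$|U|\le\theta^{j-1}W_j+e(U),$$

*where $\theta=1-\epsilon_0(1-\lambda)<1$ and $e(U)$ is the number of conflicts contained in $U$.*

PROOF. There are $7^jW_j$ records. Each mentions at most $3j$ variables. A given variable appears in at most $5j\,8^{j-1}7^j$ records. This gives the first claim.

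For the second, delete one record from each conflict in $U$. The remaining records agree with a single assignment. They therefore lie over distinct walks, and these walks stay in the set of clauses satisfied by that assignment. For a unit vector $f$ supported on this set, the quadratic form of the normalized adjacency matrix is at most

$$\lambda+(1-\lambda)\Big(\sum f\Big)^2\Big/M\le\theta .$$

The corresponding principal submatrix has nonnegative entries, so its norm is at most $\theta$. Hence there are at most $\theta^{j-1}W_j$ such walks. $\square$

### 3.2 The Network

Put $L=\lceil\log_2M\rceil$, $\Gamma=10^5$ and $m_k=\Gamma^{-k}$. We define a simple graph $(V,E)$ whose vertices we call *nodes*. Each node $x$ has a level in $\{0,\dots,L\}$ and a mass $\mu(x)\ge0$. Each edge $e=\{x,y\}$ has a capacity $c_e=c(x,y)\in(0,\infty]$. For distinct nonadjacent nodes, set $c(x,y)=0$.

1. *Hubs.* For $0\le k\le L$ there is a hub $v_k$ of level $k$ and mass $m_k$.
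2. *Trees.* For $1\le i\le L$ there is a tree $\mathcal T_i$ with root $v_i$. Its nodes at depth $j$, for $1\le j\le i$, are fresh copies of the records of length $j$. They have level $i-j$ and mass zero. The parent of a record is obtained by dropping its last position, and the edge to the parent has capacity
$$c_{i,j}=m_ir_i\,j^2/W_j .$$
3. *Ties.* Each record is joined to the hub of its own level by an edge of infinite capacity, called its tie.
4. *Loads.* For $1\le j<i$ and each conflict at depth $j$ of $\mathcal T_i$, there is a node called a load of $\mathcal T_i$. It is joined to the one or two records of the conflict by edges of infinite capacity. It has level $i-j$ and mass
$$\omega_{i,j}=m_i(j+1)^3/W_j .$$

By Lemma 3, the loads at level $k\ge1$ have total mass at most

$$m_k\sum_{j\ge1}2j^2(j+1)^3(392/\Gamma)^j\le m_k .$$

So level $k$ has mass at most $2m_k$. The hub $v_0$ has mass one, and all other nodes together have mass less than $10^{-4}$.

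The network has size polynomial in $M$. Fix an integer $N=M^{O(1)}$ with $N\ge\max(M,\Gamma^L,|V|+|E|)$ such that all nonzero masses and all finite edge capacities lie in $[1/N,1]$.

The tree $\mathcal T_i$ is meant as a shortcut from $v_i$ to $v_0$. A load needs one of its records to be tied to a hub, and a tied record diverts the walk to that hub. For a good formula, a full set of branches can be left untied. For a bad one, most branches are tied within a few levels, and the walk must descend through the hubs in small steps. The next two propositions make this precise.

### 3.3 Good Formulas

Fix a satisfying assignment. Call a record *true* if it agrees with this assignment, and *false* otherwise. Every conflict contains a false record. Declare the following edges *open*:

1. the edge from each true record to its parent;
2. the ties of all false records and of all records at level zero;
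3. for each load, one edge to a false record.

All other edges are *closed*.

PROPOSITION 1. *The open edges form a connected graph with the following properties.*

(a) *Each false record and each load is joined to a hub by at most two open edges of infinite capacity. Each true record is joined to a hub by at most $L$ open edges, and its open edges lead only to true records and hubs.*

(b) *For $k\ge1$, the nodes reachable from $v_k$ by open edges without entering $v_0$ include no other hub and have total mass at most $2m_k$.*

(c) *For $k\ge1$, there is a unit flow $\phi$ along open tree edges, from $v_k$ to the true records of $\mathcal T_k$ at level zero, with $\sum_e\phi_e^2/c_e\le2/(m_kr_k)$.*

PROOF. Connectedness and (a) follow from the definition. The nodes in (b) are $v_k$, the true records of $\mathcal T_k$, and the false records and loads at level $k$.

For (c), each walk carries exactly one true record. So the root has $M$ true children, and each true record above level zero has eight. Send flow $1/W_j$ into each true record at depth $j$. Then

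$$\sum_e\frac{\phi_e^2}{c_e}=\sum_{j=1}^k\frac1{W_jc_{k,j}}=\frac1{m_kr_k}\sum_{j=1}^k\frac1{j^2}\le\frac2{m_kr_k}.\qquad\square$$

### 3.4 Bad Formulas

Write $H_Z$ for the hitting time of a set $Z$, and $H_Z^+$ for the first positive time in $Z$.

PROPOSITION 2. *Suppose the formula is bad. Let $(X_\ell)$ be an irreducible chain on a finite set containing $V$, with stationary measure $\nu$. For $x,y\in V$, put $Q(x,y)=\nu(x)P_x(X_{H_V^+}=y)$. Suppose that, for some $A,B>0$,*

$$\nu(x)E_xH_V^+\ge A\mu(x),\qquad Q(x,y)\le B\,c(x,y)\qquad\text{for all distinct }x,y\in V .$$

*Then $E_{v_L}H_{v_0}\ge\delta\Lambda_LA/B$, where $\delta>0$ is an absolute constant.*

REMARK. Reversibility is not assumed. This gives the last sentence of Theorem 2.

PROOF OF PROPOSITION 2. Replace $Q$ by $Q/B$, and put $h(x)=(B/A)E_xH_{v_0}$. The strong Markov property gives

$$\sum_yQ(x,y)\big(h(x)-h(y)\big)\ge\mu(x),\qquad x\in V\setminus\{v_0\}. \tag{3}$$

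The restriction of $\nu$ to $V$ is stationary for the chain watched on $V$. Hence $\sum_yQ(x,y)=\sum_yQ(y,x)$.

Let

$$\Theta=\sum_{j\ge1}(j+1)^3\theta^{j-1},\qquad \delta=\frac1{8(1+2\Theta)}.$$

For a node $x$ at level $l$, put $s(x)=\delta\Lambda_l$ and $u(x)=h(x)-s(x)$. Call $x$ *low* if $u(x)<0$. No node at level zero is low. We show that no hub is low, which proves the proposition.

Suppose otherwise, and let $k\ge1$ be the least index of a low hub. Let $S$ consist of:

1. all low hubs;
2. all low records and low loads of the trees $\mathcal T_i$, $i\ge k$;
3. all loads of these trees whose neighbors are all low.

*If an edge joins $x\in S$ to $y\notin S$, then $x$ is low and $y$ is not.* Indeed, a load of the third kind has all its neighbors in $S$, so $x$ is low. A low node outside $S$ is a record or load of some $\mathcal T_i$ with $i<k$. Its neighbors are records and loads of that tree or hubs of index less than $k$, and none of these is in $S$.

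Now use the equality of the row and column sums of $Q$, and cancel the terms with both ends in $S$. This gives

$$\sum_{x\in S}\sum_yQ(x,y)\big(u(x)-u(y)\big)=\sum_{x\in S,\ y\notin S}\big[Q(y,x)u(x)-Q(x,y)u(y)\big]\le0 .$$

Since $v_0\notin S$, summing (3) over $S$ yields

$$\mu(S)\le\sum_{x\in S}\sum_yQ(x,y)\big(s(x)-s(y)\big). \tag{4}$$

A term on the right can be positive only if $y$ is a child of $x$ in one of the trees.

A hub $v_i\in S$ has $7W_1$ children. It contributes at most $7W_1c_{i,1}\delta/r_i=7\delta m_i$.

A record in $S$ at depth $j$ of $\mathcal T_i$ has $j<i$ and has $56$ children. By (1), it contributes at most

$$\frac{56\,c_{i,j+1}\,\delta}{r_{i-j}}=7\delta\,\frac{m_i(j+1)^2}{W_j}\,\frac{r_i}{r_{i-j}}\le7\delta\,\omega_{i,j}.$$

Let $U_{i,j}$ be the set of such records. By Lemma 3, together they contribute at most

$$7\delta\big[m_i(j+1)^3\theta^{j-1}+\omega_{i,j}\,e(U_{i,j})\big].$$

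The second term in brackets is the mass of the loads whose conflicts lie in $U_{i,j}$, and all these loads belong to $S$.

Add up the contributions. Since $\sum_{i\ge k}m_i\le2m_k\le2\mu(S)$, inequality (4) gives

$$\mu(S)\le7\delta\Big(\mu(S)+\Theta\sum_{i\ge k}m_i\Big)\le7\delta(1+2\Theta)\mu(S)=\tfrac78\,\mu(S).$$

This contradicts $\mu(S)\ge m_k>0$. $\square$

## 4. GRAPHS AND RANDOM SCANS

We now turn the network into instances of the two problems. Implied constants are absolute, and $N$ is large.

### 4.1 A Criterion for Rapid Mixing

For an irreducible reversible chain, let $\mathcal R(x,Z)$ be the effective resistance from $x$ to a set $Z\not\ni x$ for the conductances $\nu(y)K(y,y')$; see Levin and Peres [17, Chapter 9]. Let $D$ be the set of states reachable from $x$ without entering $Z$. We use two standard facts:

$$E_xH_Z\le\nu(D)\,\mathcal R(x,Z); \tag{5}$$

$$P_x(H_Z>t)\le2e^{-t/(5h)}\quad\text{if }E_yH_Z\le h\text{ for all }y\in D. \tag{6}$$

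For (5), note that the Green function killed on $Z$ satisfies $G(x,y)/\nu(y)\le G(x,x)/\nu(x)=\mathcal R(x,Z)$. For (6), apply Markov's inequality on successive intervals of length $\lceil2h\rceil$.

LEMMA 4. *Let $K$ have stationary distribution $\pi\ge1/n$, and let $T$ be a positive integer. Let $R_0,\dots,R_L$ be sets of states, and put $\sigma_k=\pi(\cdot\mid R_k)$. Suppose that:*

(a) *$\pi(R_0)\ge0.99$, and $\pi(R_k)\ge m_k/2$ for all $k$.*

(b) *From each starting state there is a stopping time $\zeta$ with $P(\zeta>T)\le1/(100n)$ such that, given $\zeta$, the law of $X_\zeta$ is a mixture of the $\sigma_k$.*

(c) *Starting from $\sigma_k$, $k\ge1$, the state at time $H_{R_0}$ has law $\sigma_0$ and is independent of $H_{R_0}$. Moreover, for all integers $a\ge1$,*

$$P_{\sigma_k}(H_{R_0}>aT)\le C_0\big(e^{-ar_k/C_0}+aN^{-2}\big).$$

*Then $\tau(K)\le C_1T$ for $N\ge N_1$, where $C_1$ and $N_1$ depend only on $C_0$.*

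PROOF. Let $g$ be the density of $\sigma_kK^{aT}$, and let $p=P_{\sigma_k}(H_{R_0}>aT)$. For $k=0$ we have $p=0$. Running the chain does not increase the maximum of a density, so $g\le2\Gamma^k$.

Splitting according to whether $R_0$ has been reached gives $g=g_1+g_2$, with $g_1,g_2\ge0$, $\pi(g_1)=p$ and $g_2\le(1-p)/0.99$. Consequently,

$$\pi((g-1)_+)\le p+0.011,$$

$$\pi(g\log g)\le p\log(2\Gamma^k/p)+0.011,$$

$$\pi(g^2)-1\le2\Gamma^kp+0.011 .$$

The second line follows from convexity, and the third from $g^2=gg_1+gg_2$.

Take $a\ge C_0$. In every case $p\le C_0(e^{-a/C_0}+a/N)$. For entropy, $k\le e^{r_k}$, so

$$p\log(2\Gamma^k)\le13kp\le13C_0\big(e^{1-a/C_0}+a/N\big).$$

For chi-square distance, $r_k=k$ and $\Gamma^k\le N$, so

$$\Gamma^kp\le C_0\big((\Gamma e^{-a/C_0})^k+a/N\big).$$

Choose first $a$ and then $N$ large. Then, from every $\sigma_k$, the chosen distance is at most $0.1$ at time $aT$ and at all later times. By (b) and convexity, the distance at time $(a+1)T$ from any state is at most $0.1+n/(100n)<\frac18$. $\square$

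### 4.2 The Graph Problem

Keep each edge of infinite capacity. Replace each edge $e$ of finite capacity by a path of length $\lceil N^4/c_e\rceil\le N^5$. Attach $\lceil N^9\mu(x)\rceil$ new vertices, called *pendants*, to each node $x$. Let $R_k$ be the set of pendants of $v_k$, and put $T=N^{13}$.

At most $N^6$ vertices are not pendants. So $N^9\le n\le1.001N^9$, and condition (a) of Lemma 4 holds.

PROPOSITION 3. *For this graph, $\tau^*=O(T)$ if the formula is good. If it is bad, every admissible chain has $\tau_{\rm TV}\ge\delta\Lambda_LT/2$.*

PROOF. *Bad formulas.* Let $K$ be admissible. We may assume that it is irreducible, since otherwise $\tau_{\rm TV}=\infty$.

Each pendant $y$ of a node $x$ contributes $K(x,y)/K(y,x)=1$ to $E_xH_V^+$. For an edge $e=\{x,y\}$ of finite capacity, $Q(x,y)$ is the effective conductance of its path. Each edge of that path has conductance at most one, so $Q(x,y)\le c_e/N^4$. For distinct nonadjacent nodes $Q$ vanishes. Proposition 2 applies with $A=N^9$ and $B=N^{-4}$, and gives $E_{v_L}H_{v_0}\ge\delta\Lambda_LT$.

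From any state, the chain is in $R_0$ after $\tau_{\rm TV}$ steps with probability at least $0.74$. Hence

$$E_{v_L}H_{v_0}\le E_{v_L}H_{R_0}\le2\tau_{\rm TV}, \tag{7}$$

which proves the lower bound.

*Good formulas.* At each node of positive mass, divide probability $\frac14$ equally among the edges to its pendants. Give probability $N^{-3}$ to every other edge touching a node, and probability $\frac14$ to the remaining path edges. Then, for each closed edge of the network, reset the probability of one edge of its path (or of the edge itself) to zero. With holding, this defines an irreducible admissible chain. An open edge of finite capacity has resistance $O(N^4/c_e)$. An open edge of infinite capacity has resistance $N^3$.

Let $Z$ be the set of hubs and $R=\bigcup_kR_k$. Inequality (5) and Proposition 1(a) give the following bounds on mean hitting times.

1. From a pendant or an interior vertex of a path, $V$ is reached in mean time $O(N^{10})$.
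2. From a false record or a load, $Z$ is reached in mean time at most $2N^3n=O(N^{12})$.
3. From a true record, no pendant can be visited before $Z$. So $\nu(D)\le N^6$ and the resistance to $Z$ is $O(N^6)$. The mean time is $O(N^{12})$.
4. From a hub, $R$ is reached in mean time at most $4n$.

Thus $H_V$, $H_Z$ and $H_R$ have mean $O(T/N)$ from every state.

Let $\zeta$ be the first time after $H_V$ at which the chain is in $R$. By (6), $P(\zeta>T)$ is exponentially small in $N$. At time $\zeta$ the chain steps from a hub to a uniformly chosen pendant of that hub. This proves condition (b).

For (c), fix $k\ge1$. Let $D_k$ be the set of states reachable from $v_k$ without entering $v_0$. By Proposition 1(b),

$$\nu(D_k)\le4N^9m_k+N^6\le5N^9m_k .$$

Continue the flow of Proposition 1(c) along the ties to $v_0$. Thomson's principle gives

$$\mathcal R(v_k,v_0)\le O\Big(\frac{N^4}{m_kr_k}\Big)+N^3=O\Big(\frac{N^4}{m_kr_k}\Big).$$

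So $E_{v_k}H_{v_0}=O(T/r_k)$ by (5). The same bound holds from every state of $D_k$, because the first hub reached is $v_k$ or $v_0$, and $r_k\le N$.

At $v_0$, the chain moves with probability at least $\frac14$ per step. When it moves, it enters $R_0$ with probability at least $1-4N^{-2}$. Therefore

$$P_{\sigma_k}(H_{R_0}>aT)\le P_{\sigma_k}(H_{v_0}>aT/2)+(3/4)^{\lfloor aT/2\rfloor}+4N^{-2}.$$

Together with (6), this gives the bound in (c). The entry point in $R_0$ is uniform and independent of the entry time. Lemma 4 now applies. $\square$

### 4.3 The Scan Problem

The vectors have two coordinates with values in $V$ and one binary coordinate for each $e\in E$. Write $\mathbf 1_e$ for the binary vector with a single one in position $e$.

Identify a node $x$ with the vector $(x,x,0)$, and list it $\lceil N^{11}\mu(x)\rceil+N^5$ times. For each edge $e=\{x,y\}$, with its ends in some fixed order, list

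$$(x,x,\mathbf 1_e),\qquad(y,x,\mathbf 1_e),\qquad(y,y,\mathbf 1_e)$$

with multiplicities $N^5$, $b_e$, $N^5$. Here $b_e=\lceil Nc_e\rceil$ if $c_e<\infty$, and $b_e=N^5$ otherwise.

Two of these vectors differ in exactly one coordinate if and only if they are consecutive in one of the sequences

$$(x,x,0),\ (x,x,\mathbf 1_e),\ (y,x,\mathbf 1_e),\ (y,y,\mathbf 1_e),\ (y,y,0).$$

Each one-coordinate conditional distribution is supported on at most two states. If $\xi,\xi'$ differ only in coordinate $i$, their conductance for the random scan sampler is therefore

$$\alpha_i\,\frac{\nu(\xi)\nu(\xi')}{\nu(\xi)+\nu(\xi')}. \tag{8}$$

This lies between $\frac12\alpha_i\min(\nu(\xi),\nu(\xi'))$ and $\alpha_i\min(\nu(\xi),\nu(\xi'))$.

Put $R_k=\{v_k\}$ and $T=N^{10}$. Then $N^{11}\le n\le1.001N^{11}$, and condition (a) of Lemma 4 holds.

PROPOSITION 4. *For this list, $\tau^*=O(T)$ if the formula is good. If it is bad, every chain on $\mathcal X$ that preserves $\pi$ and changes at most one coordinate per step has $\tau_{\rm TV}\ge\delta\Lambda_LT/4$.*

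PROOF. *Bad formulas.* Again we may assume irreducibility. Clearly $\nu(x)E_xH_V^+\ge N^{11}\mu(x)$. For a state $\xi\notin V$, the cycle formula for the stationary measure reads

$$\nu(\xi)=\sum_{x\in V}\nu(x)\,E_x\big[\text{number of visits to }\xi\text{ before }H_V^+\big].$$

An excursion from $x$ to a different node $y$ requires an edge $e=\{x,y\}$ and must visit its middle state. So $Q(x,y)\le b_e\le2Nc_e$. Apply Proposition 2 with $A=N^{11}$ and $B=2N$, and then use (7).

*Good formulas.* Give scan probability $\frac13$ to each of the first two coordinates, and $N^{-9}$ to the coordinate of each closed edge. Divide the rest equally among the open edges, so that each receives at least $1/(4N)$. Call this sampler $K$.

Let $\mathcal X'$ be $\mathcal X$ with the three states of each closed edge removed. Let $K'$ be the chain on $\mathcal X'$ that holds whenever $K$ would leave $\mathcal X'$. It is reversible and irreducible. We analyze $K'$ first.

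By (8), an open edge of finite capacity has resistance $O(1/(Nc_e))$, which is $O(1)$. An open edge of infinite capacity has resistance $O(N^{-4})$. Let $Z$ be the set of hubs. Inequality (5) and Proposition 1(a) give the following.

1. From a state of an open edge, $V$ is reached in mean time $O(N^5)$.
2. From a false record or a load, $Z$ is reached in mean time $O(nN^{-4})=O(N^7)$.
3. From a true record, $\nu(D)=O(N^6)$ and the resistance to $Z$ is $O(N)$. The mean time is $O(N^7)$.

Define $D_k$ as before, now for $K'$. Proposition 1(b) and (c) give

$$\nu(D_k)\le5N^{11}m_k,\qquad\mathcal R(v_k,v_0)=O\Big(\frac1{Nm_kr_k}\Big).$$

So $K'$ reaches $v_0$ in mean time $O(T/r_k)$ from $v_k$, and hence from every state of $D_k$.

Couple $K$ and $K'$ so that they agree until $K$ leaves $\mathcal X'$. From any state of $\mathcal X'$, this happens with probability at most $N^{-8}$ per step. Thus, from such a state, $K$ reaches $Z$ within $O(N^7)$ steps with probability at least $\frac13$. From a state of a closed edge, (5) and (8) show that $K$ reaches $V$ in mean time $3N^5\cdot O(N^4)=O(N^9)$.

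It follows that, from every state, $K$ reaches $Z$ within $O(N^9)$ steps with probability at least $\frac16$. So $P(H_Z>T)$ is exponentially small in $N$, and condition (b) holds with $\zeta=H_Z$.

For (c), stationarity gives $K^\ell(v_k,\xi)\le\nu(\xi)/\nu(v_k)$ for all $\ell$, and $\nu(v_k)\ge N^{10}$. By (8), the total conductance out of $\mathcal X'$ is at most $2N\cdot N^{-9}\cdot N^5=2N^{-3}$. Starting from $v_k$, the chance that $K$ leaves $\mathcal X'$ within $aT$ steps is therefore at most $2aN^{-3}$. Combining this with (6) for $K'$ proves (c). Lemma 4 completes the proof. $\square$

PROOF OF THEOREM 2. Both instances are built from the formula in polynomial time, and $\log n$ has order $L$. Hence $\Lambda_L$ has order $F(n)$. Take $t$ to be a sufficiently large constant multiple of $T$. Then $t\le n^2$ for large $N$. By Propositions 3 and 4, good formulas give case (i) and bad formulas give case (ii), with the stated strengthening for the scan problem. Distinguishing good from bad formulas is NP-hard. $\square$

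These results concern worst cases among explicitly listed instances, and we have made no attempt to obtain useful constants. The hard graphs have unbounded degree, and the hard samplers have a growing number of coordinates. We do not know whether the same three factors are optimal for graphs of bounded degree.
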